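# Floating-Point Automatic Differentiation Is Correct for Most ReLU Networks, at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Park and Aiken (2023) proved that automatic differentiation (AD) is correct at most machine-representable parameters of a neural network, provided that all arithmetic is exact. They left open what happens under rounding. We answer this question for ReLU networks with unshared weights. Consider a network with $N$ neurons and $L$ layers, evaluated with roundoff level $u$. We prove that, outside an $O(NLu\log(2L)/\varepsilon)$ fraction of the parameters, floating-point AD takes every branch correctly and returns every entry of the gradient with relative error at most $\varepsilon$. The bound involves no norms, condition numbers or random rounding errors. We then treat low precision, where $Nu\gg1$. Each neuron takes a wrong branch with probability $O(Lu)$, whatever the width. For fully connected networks the gradient error is of order $\sqrt u$, up to logarithms and a polynomial in $L$. The exponents of $u$ are optimal. In contrast, for some other piecewise-linear activations, a network of depth $O(\log(1/u))$ takes a wrong branch at half of all parameters.

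## 1. Introduction

Reverse-mode automatic differentiation (AD) supplies the gradients used to train neural networks (Griewank and Walther, 2008). With a non-differentiable primitive such as ReLU, its output need not be a derivative. Over the reals, this happens only on a set of measure zero (Bolte and Pauwels, 2020; Lee et al., 2020; Mazza and Pagani, 2021).

Machine numbers themselves form a set of measure zero. Lee et al. (2023) therefore counted failures directly. For a ReLU network with $N$ neurons and parameters from a finite set $\mathbb M$, they bounded the fraction of bad parameters by $N/|\mathbb M|$.

Two gaps separate this theorem from the algorithm that is actually run, and its authors point out both. First, it assumes exact arithmetic. A rounding error can move a pre-activation across zero, after which AD differentiates the wrong linear piece. Errors can grow exponentially with depth, and Bertoin et al. (2021) found that rounding affects ReLU branches in ordinary 32-bit computations. Second, the bound is empty in low precision, where $N$ exceeds $|\mathbb M|$.

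This leads to two questions. Is AD still correct at most parameters when its operations are rounded? And what does it compute when the network is so large that some branches are almost always wrong?

**Summary of results.** We study ReLU networks on arbitrary acyclic graphs, with one parameter per edge. "Most parameters" can refer to the counting measure of Lee et al. (2023), or to Gaussian or uniform initialization at arbitrary scales. For high precision (Section 3), we show the following.

- The density of parameters at which AD takes a wrong branch, or has relative error above $\varepsilon$ in some entry, is $O(NLu\log(2L)/\varepsilon)$. Thus logarithmically many bits suffice at every depth. The factor $Nu$ is necessary.
- No such result holds for the whole class of networks considered by Lee et al. (2023). With a sawtooth activation, $p$-bit arithmetic takes a wrong branch at half of all parameters within $p$ layers.

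For low precision (Section 4), we obtain bounds that do not depend on the width.

- Each neuron takes a wrong branch with probability $O(Lu)$.
- In fully connected networks, the gradient of each layer has relative error $\widetilde O(L^{3/2}\sqrt u)$. The square root is necessary, so a wide ReLU network keeps about half of its digits.
- The density and branch bounds extend to identity residual connections, at the cost of a factor $\widetilde O(L)$.

The proofs compare the network with a *linear* network whose slopes are chosen at random. For exact Jacobians, such a comparison is due to Hanin and Nica (2020). We show that it survives rounding. We also show that it counts zero crossings along a path from the exact computation to the rounded one. This controls the two computations even after their branches have diverged.

**Organization.** Section 2 gives the setup, and Sections 3 and 4 state the results. Sections 5–7 contain related work and discussion. Complete proofs are in the appendix.

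## 2. Problem Setup

### 2.1. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm and set $\operatorname{sgn}0=0$. The letters $C,c$ denote positive absolute constants that may change between occurrences. A number or vector $\hat a$ is *$\varepsilon$-close* to $a$ if $\|\hat a-a\|\le\varepsilon\|a\|$. We fix $u\in(0,1/2]$ and put $\Lambda=\log(e/u)$.

### 2.2. Neural Networks

**Definition 2.1.** A *network* is a finite directed graph with layers $V_0,\dots,V_L$, in which every edge goes to a later layer. Each input $i\in V_0$ has a fixed value $z_i$. Each edge $(i,v)$ has its own parameter $w_{iv}$. The other $N$ nodes are *neurons*, and compute

$$y_v=\sum_i w_{iv}z_i,\qquad z_v=\sigma_v(y_v),\qquad \sigma_v(y)=\begin{cases}\alpha_v^+y&y\ge0,\\ \alpha_v^-y&y\le0.\end{cases}$$

The last layer is one neuron with the identity activation. Its value is $f(w)$.

The activations include ReLU, LeakyReLU, the absolute value and the identity. We call $v$ *kinked* if $\alpha_v^+\ne\alpha_v^-$. Biases are edges from an input with value $1$, and are optional. Widths, sparsity patterns and weighted skip connections are unrestricted.

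### 2.3. Automatic Differentiation

We describe an inner-product routine as a function of the exact products that it is asked to add.

**Definition 2.2.** A measurable function $A:\mathbb R^k\to\mathbb R$ is a *$u$-summation* if

$$A(-t)=-A(t),\qquad \Big|A(t)-\sum_i t_i\Big|\le u\Big(\Big|\sum_i t_i\Big|+\|t\|\Big).$$

An inner product correctly rounded to $p$ significant bits has $u=2^{-p}$. Accumulating in $q$ bits, in any fixed order, and then rounding to $p$ bits gives $u=O(2^{-p}+k^{3/2}2^{-q})$. This follows from the standard inner-product bound (Higham, 2002, Section 3.1) and Cauchy–Schwarz. Rounding to nearest and rounding toward zero are both odd. As usual, the model excludes overflow and underflow.

Given $u$-summations $A_v,A'_v$, *floating-point AD* starts from $\hat z_i=z_i$ at the inputs and $\hat\delta=1$ at the output, and computes

$$\hat y_v=A_v\big((w_{iv}\hat z_i)_i\big),\qquad \hat z_v=\sigma_v(\hat y_v),\qquad \hat\delta_v=\hat\alpha_v\,A'_v\big((w_{vj}\hat\delta_j)_j\big).$$

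Here $\hat\alpha_v$ is the slope of $\sigma_v$ at $\hat y_v$. At a kink it is arbitrary unless we say otherwise. For each edge, AD returns a number $\hat g_{iv}$ that is $u$-close to $\hat z_i\hat\delta_v$. Multiplication by a slope is treated as exact, which it is for ReLU and for slopes that are signed powers of two. Symbols without hats refer to exact arithmetic.

### 2.4. Parameter Distributions and the Failure Set

**Definition 2.3.** A symmetric distribution is *flat at scale $\rho>0$* if it is supported in $[-\rho,\rho]$ and, for every $r\ge0$, each closed interval of length $r\rho$ has probability at most $2(r+u)$.

**Assumption.** The parameters are independent, and the law of each is a mixture of flat distributions.

Scales may differ arbitrarily between edges. For $u\ge2^{-p}$, the assumption covers two main cases.

- **The uniform distribution on $\mathbb M^W$**, where $\mathbb M$ is a floating-point format with $p$ significant bits and $W$ is the number of edges. The numbers with a given exponent form one flat component, and zero and the subnormals form another. Our probabilities are then the densities of Lee et al. (2023).
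- **Standard initializations rounded to $p$ bits.** A rounded uniform variable on $[-a,a]$ is flat at scale $(1+2^{-p})a$. A centered Gaussian is a mixture of centered uniform distributions.

**Definition 2.4.** The *failure set* $\mathsf{fail}_\varepsilon$ consists of the parameters at which at least one of the following is false:

1. $f$ is differentiable.
2. $\operatorname{sgn}\hat y_v=\operatorname{sgn}y_v$ for every neuron $v$.
3. $\hat g_e$ is $\varepsilon$-close to $\partial f/\partial w_e$ for every edge $e$.

## 3. Correctness of Automatic Differentiation in High Precision

### 3.1. Bounds for the Failure Set

Our first result is the floating-point counterpart of the density bound of Lee et al. (2023).

**Theorem 3.1.** *For every network, every input and every $\varepsilon\in(0,1]$,*

$$\mathbb P(\mathsf{fail}_\varepsilon)\le \frac{C\,NL\log(2L)\,u}{\varepsilon}.$$

Hence $O(\log(W/(\varepsilon\beta)))$ bits make AD correct at all but a $\beta$ fraction of the parameters, even with plain left-to-right summation. The accuracy is relative and entrywise, so it applies equally to vanishing and exploding gradients.

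The dependence on $Nu$ cannot be improved. Let $\mathbb M_p$ be the set of $p$-bit floating-point numbers with absolute value in $[1,2)$.

**Theorem 3.2.** *Let $p\ge4$ and $n\ge1$. There is a ReLU network with one hidden layer of $n$ neurons, implemented by rounding to nearest with $u=2^{1-p}$, such that for uniform parameters in $\mathbb M_p$,*

$$\mathbb P(\operatorname{sgn}\hat y_v\ne\operatorname{sgn}y_v)\ge 2^{-p}/8$$

*for each hidden neuron $v$, and $\mathbb P(\mathsf{fail}_{1/2})\ge c\min\{1,nu\}$.*

The proof of Theorem 3.1 has two parts. First, a random change of signs turns the network into a linear one whose slopes are independent of its weights. Rounding commutes with this change because summations are odd. Second, in the linear network we switch on rounding one layer at a time. Each later value is then affine in the weights adjacent to that layer, so severe cancellation is unlikely. We never multiply bounds for individual layers, which is why no exponential in $L$ appears. See Appendix B.

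### 3.2. The Role of the Activation Function

Lee et al. (2023) allow any continuous piecewise-analytic activation. Under rounding, that class is too large.

**Theorem 3.3.** *There is a continuous piecewise-linear activation with finitely many pieces that has the following property. For every $p\ge8$, consider a chain of $p$ such neurons with biases, with input $3/2$, in which each operation is rounded to the nearest $p$-bit number. For at least half of all parameter vectors over $\mathbb M_p$, there is a neuron $v$ such that no linear piece contains both $y_v$ and $\hat y_v$.*

In exact arithmetic, the same chain has failure density $O(p\,2^{-p})$ (Lee et al., 2023, Theorems 3.2 and 3.3). Theorems 3.2 and 3.3 of this paper are proved in Appendix E.

## 4. Correctness of Automatic Differentiation in Low Precision

When $Nu\gg1$, some wrong branches are to be expected. We now bound their number and their effect.

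### 4.1. Bounds for Wrong Branches

**Theorem 4.1.** *For every network, every input and every neuron $v\in V_m$,*

$$\mathbb P(\operatorname{sgn}\hat y_v\ne\operatorname{sgn}y_v)\le C\,m\,u.$$

The expected fraction of wrong branches is therefore $O(Lu)$. The bound allows arbitrarily many of the ancestors of $v$ to be wrong, so it says that wrong branches do not set off an avalanche.

The argument for Theorem 3.1 cannot prove this, because one change of signs cannot linearize two computations with different branches. Instead, we join the two computations by a continuous path. A sign can change only by meeting zero, and meeting zero is a local event on the path. Each such event has the same probability in the linear network, under its own change of signs. In the linear network, each layer contributes at most one crossing. See Appendix C.1.

### 4.2. Bounds for the Gradient Error

We call a network *standard* if it meets these conditions:

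- Its hidden activations are ReLU.
- Consecutive layers are fully connected, and the only other edges are biases.
- Within each layer, the weights share one flat law. The biases are either absent or share one flat law.
- Each neuron resolves a tie at zero by its own independent fair coin, which selects slope $0$ or $1$. The exact and rounded runs use the same coins.

Let $g^l$ be the output of exact AD on the edges entering layer $l$. If every neuron has a bias, exact AD returns the gradient where it exists and a Clarke subgradient elsewhere (Lee et al., 2023, Theorem 3.6).

**Theorem 4.2.** *For every standard network, every layer $l$ and every $\varepsilon\in(0,1]$,*

$$\mathbb P\big(\|\hat g^l-g^l\|>\varepsilon\|g^l\|\big)\le \frac{C\,L^{3/2}\log(2L)\sqrt{u\Lambda}}{\varepsilon}.$$

With sufficiently wide accumulators, it thus suffices to store $O(\log(L/(\varepsilon\beta)))$ bits to obtain accuracy $\varepsilon$ in all layers with probability $1-\beta$. The layers may be arbitrarily wide or narrow. The square root is unavoidable.

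**Theorem 4.3.** *For the networks of Theorem 3.2, with ties resolved by coins or by a fixed slope in $\{0,1\}$,*

$$\lim_{n\to\infty}\mathbb P\big(\|\hat g^1-g^1\|\ge 2^{-p/2}\|g^1\|/21\big)=1.$$

The proofs are in Appendices C.2 and E.1.

### 4.3. Identity Residual Connections

A *residual network* may also have edges of fixed weight $1$. We require them to form vertex-disjoint directed paths, called *streams*, through hidden neurons with the identity activation. This includes stacks of blocks $h\mapsto h+W_2\operatorname{ReLU}(W_1h+b_1)+b_2$ between a trainable embedding and a trainable readout.

**Theorem 4.4.** *Theorems 3.1 and 4.1 hold for residual networks, with $u$ replaced by $u\Lambda L\log(2L)$ in their bounds.*

The proof, in Appendix D, uses a conservation law to express the effect of a stream through the trainable edges that touch it.

## 5. Related Work

The closest result is that of Lee et al. (2023), whose question and notion of density we adopt. Park et al. (2024) extended its Clarke-subgradient guarantee to minibatches and shared biases, still in exact arithmetic. Bertoin et al. (2021) and Boustany (2024) studied experimentally how rounding affects AD for ReLU and MaxPool.

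Known worst-case results show that some restriction on the parameters is needed. Karner et al. (2022) construct small ReLU networks that are numerically unstable. Park et al. (2026) show that the values and AD outputs of floating-point networks can be prescribed almost arbitrarily. Rounding-error bounds for networks have been given in terms of condition numbers, under deterministic or probabilistic error models (Beuzeville et al., 2024). We take the randomness from the parameters instead. In numerical linear algebra, this approach appears in Cheung and Cucker (2009) and Higham and Mary (2020).

Several ideas come from the theory of random networks. Lemma A.4 extends the sign symmetry of Hanin and Nica (2020) to rounded computations. Hanin and Rolnick (2019) count expected crossings of activation boundaries, assuming bounds on bias densities and gradients. Our count needs neither assumption. For Gaussian networks whose width is large relative to their depth, Allen-Zhu et al. (2019) bound the effect of adversarial weight perturbations, with exponent $2/3$ for sign changes and $1/3$ for gradients. For rounding errors, we obtain the optimal exponents $1$ and $1/2$ at every width. Theorem 3.3 uses the familiar expansion of iterated sawtooth maps (Telgarsky, 2016); see also Poole et al. (2016).

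## 6. Discussion

**Connections to Bertoin et al. (2021).** They sampled random networks with 768 hidden neurons and asked whether the choice of $\operatorname{ReLU}'(0)$ changes backpropagation somewhere on MNIST. It did for 100%, 40% and 0% of the networks in 16, 32 and 64 bits. For networks with biases and $D$ data points, Theorem 4.1 bounds the probability of any computed tie by $O(DNLu)$. In their experiment, $DN2^{-p}$ is about $2\cdot10^4$, $3$ and $5\cdot10^{-9}$, respectively. We have not tracked constants, so this comparison concerns only orders of magnitude.

**Extensions.** A union bound extends Theorem 3.1 to several data points, and to several outputs differentiated separately. The results also cover stochastic rounding applied to magnitudes: after conditioning on its random bits, each summation is odd.

**Limitations.** Our statements concern most parameters, and we do not show that training stays among them. We do not cover shared weights (including convolutions), attention, normalization or MaxPool. Intermediate results must have enough exponent range. This is a real restriction when parameters are drawn uniformly from a whole floating-point format. We do not claim that the powers of $L$ are optimal.

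## 7. Conclusion

For ReLU networks with unshared weights, the correctness of AD at most machine-representable parameters survives rounding. A precision logarithmic in the network size makes every branch correct and every gradient entry accurate. Below that precision, only a small fraction of branches go wrong, and the gradient of a standard network keeps about half of its digits at any width.

## References

- Allen-Zhu, Z., Li, Y., and Song, Z. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
- Bertoin, D., Bolte, J., Gerchinovitz, S., and Pauwels, E. Numerical influence of ReLU'(0) on backpropagation. *NeurIPS*, 2021.
- Beuzeville, T., Buttari, A., Gratton, S., and Mary, T. Deterministic and probabilistic rounding error analysis of neural networks in floating-point arithmetic. Preprint, 2024.
- Bolte, J. and Pauwels, E. A mathematical model for automatic differentiation in machine learning. *NeurIPS*, 2020.
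- Boustany, R. On the numerical reliability of nonsmooth autodiff: a MaxPool case study. arXiv:2401.02736, 2024.
- Cheung, D. and Cucker, F. Componentwise condition numbers of random sparse matrices. *SIAM J. Matrix Anal. Appl.*, 2009.
- Griewank, A. and Walther, A. *Evaluating Derivatives*, 2nd ed. SIAM, 2008.
- Hanin, B. and Nica, M. Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.*, 2020.
- Hanin, B. and Rolnick, D. Complexity of linear regions in deep networks. *ICML*, 2019.
- Higham, N. J. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
- Higham, N. J. and Mary, T. Sharper probabilistic backward error analysis for basic linear algebra kernels with random data. *SIAM J. Sci. Comput.*, 2020.
- Karner, C., Kazeev, V., and Petersen, P. C. Limitations of neural network training due to numerical instability of backpropagation. arXiv:2210.00805, 2022.
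- Lee, W., Yu, H., Rival, X., and Yang, H. On correctness of automatic differentiation for non-differentiable functions. *NeurIPS*, 2020.
- Lee, W., Park, S., and Aiken, A. On the correctness of automatic differentiation for neural networks with machine-representable parameters. *ICML*, 2023.
- Mazza, D. and Pagani, M. Automatic differentiation in PCF. *POPL*, 2021.
- Park, S., Chun, S., and Lee, W. What does automatic differentiation compute for neural networks? *ICLR*, 2024.
- Park, S., Park, Y., and Hwang, G. Floating-point networks with automatic differentiation can represent almost all floating-point functions and their gradients. arXiv:2605.01702, 2026.
- Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., and Ganguli, S. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
- Rudelson, M. and Vershynin, R. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015.
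- Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.

## A. Reduction to Linear Networks

In all upper bounds we may assume that $u$ is smaller than a suitable absolute constant, since otherwise they are trivial. We condition on the mixture component of each parameter, so that $w_e$ is flat at some scale $\rho_e$.

### A.1. Lemmas (Basic)

We use the following result (Rudelson and Vershynin, 2015, Corollary 1.4, in dimension one). If independent real variables $X_i$ satisfy $\sup_a\mathbb P(|X_i-a|\le r)\le q$ and $\sum_i b_i^2=1$, then $\sup_a\mathbb P(|\sum_i b_iX_i-a|\le r)\le Cq$. Taking $X_e=w_e/\rho_e$ gives the next lemma.

**Lemma A.1.** *Let $X=a+\sum_e c_ew_e$ with constant coefficients, and suppose $\nu^2=\sum_e c_e^2\rho_e^2>0$. Then $\mathbb P(|X|\le r\nu)\le C(r+u)$ for all $r\ge0$.*

**Lemma A.2.** *Let $X$ and $\nu$ be as above, and partition the parameters into groups. Let $Z=\sum_i Z_i$, where $Z_i$ is an odd function of group $i$ and $|Z_i|\le\eta_i$. Put $\eta^2=\sum_i\eta_i^2$. Then*

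$$\mathbb P(|Z|>|X|)\le C(\eta/\nu+u).$$

*Proof.* For a set $I$ of groups, let $Z_I=\sum_{i\in I}Z_i$, and let $\nu_I^2$ be their contribution to $\nu^2$. The $Z_i$ are independent and centered, so $\mathbb E|Z_I|\le\eta$.

Suppose that a single group $I$ has $\nu_I^2\ge\nu^2/3$. We have $|Z|\le\eta+|Z_{I^c}|$. Condition on the other groups, apply Lemma A.1 to group $I$, and take expectations.

Otherwise, there is a set $I$ with $\nu_I^2,\nu_{I^c}^2\ge\nu^2/3$. The event $|Z|>|X|$ implies $|X|<2|Z_I|$ or $|X|<2|Z_{I^c}|$. For the first event, condition on $I$, apply Lemma A.1 to $I^c$, and take expectations. The second is symmetric. ∎

In our applications, $\nu=0$ either forces $Z=0$, making the event empty, or is treated separately.

**Lemma A.3.** *Suppose that $R_1,\dots,R_m\in[0,\infty]$ satisfy $\mathbb P(R_l>x)\le\kappa/x$ for $x\in(0,1]$. Then, for $\varepsilon\in(0,1]$,*

$$\mathbb P\Big(\sum_l R_l>\varepsilon\Big)\le C\kappa m\log(2m)/\varepsilon.$$

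*If $R_l=|Y_l-Y_{l-1}|/|Y_{l-1}|$, with $0/0=0$, the same bound holds for the probability that $Y_m$ is not $\varepsilon$-close to $Y_0$.*

*Proof.* Some $R_l$ exceeds $\varepsilon$ with probability at most $\kappa m/\varepsilon$. The terms of size at most $a=\varepsilon/(2m)$ sum to at most $\varepsilon/2$. For the remaining terms,

$$\mathbb E[R_l;\,a<R_l\le\varepsilon]\le a\,\mathbb P(R_l>a)+\int_a^\varepsilon\frac{\kappa}{x}\,dx\le\kappa(1+\log(2m)).$$

Markov's inequality gives the first claim. For the second, if $\sum_l R_l\le\varepsilon/2$, then

$$|Y_m-Y_0|\le\Big(\prod_l(1+R_l)-1\Big)|Y_0|\le\varepsilon|Y_0|.\qquad∎$$

### A.2. Lemmas (Technical)

A *pattern* $s$ assigns a sign to each kinked neuron. The *linear network* $(w,s)$ replaces $\sigma_v$ by multiplication by $\alpha_v^{s_v}$ in both passes. We call the network of Definition 2.1 the *true network*.

**Lemma A.4 (Change of signs).** *Let $w$ have independent symmetric coordinates. Let $s$ and $\xi$ be uniform patterns, independent of each other and of $w$. Let $y_v$ be the pre-activations of the linear network $(w,s)$, computed with any odd summation routines $F_v$. At each kinked neuron, put*

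$$(\chi_v,\xi'_v)=\begin{cases}(s_v\operatorname{sgn}y_v,\ \xi_v)&y_v\ne0,\\ (\xi_v,\ s_v)&y_v=0.\end{cases}$$

*Put $\chi_v=1$ at all other nodes, and let $w'_{ij}=\chi_i\chi_jw_{ij}$. Then:*

1. *$(w',\xi')$ has the same law as $(w,\xi)$.*
2. *For any odd routines, the pre-activations and adjoints of the linear network $(w',s)$ are $\chi_v$ times those of $(w,s)$.*
3. *With routines $F_v$, the true network at $w'$ has pre-activations $\chi_vy_v$. If ties are resolved by $\xi'$, its pattern is $s$.*

*Proof.* Condition on $w$ and reveal $(s_v,\xi_v)$ in topological order. When we reach $v$, the value $y_v$ is already determined, and $(s_v,\xi_v)\mapsto(\chi_v,\xi'_v)$ is a bijection of $\{\pm1\}^2$. Thus $(\chi,\xi')$ is uniform on the kinked neurons and independent of $w$. The symmetry of $w$ gives (1).

For (2), suppose that $z'_i=\chi_iz_i$ at all predecessors of $v$. Every summand satisfies $w'_{iv}z'_i=\chi_vw_{iv}z_i$, so oddness gives the claim at $v$. The backward induction is identical, because $\chi=1$ at the output.

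For (3), the number $\chi_vy_v$ at a kinked neuron is zero or has sign $s_v$. Hence $\sigma_v$ acts on it as multiplication by $\alpha_v^{s_v}$, and the true network agrees with $(w',s)$ by induction. At a tie, $\xi'_v=s_v$. ∎

**Lemma A.5 (One layer of rounding).** *Fix a pattern $s$ and a neuron $o\in V_m$. Let $Y_l$ be its pre-activation in the linear network when layers $1,\dots,l$ are rounded and later layers are exact. For $1\le l\le m$ and $x\in(0,1]$,*

$$\mathbb P\big(|Y_l-Y_{l-1}|>x|Y_{l-1}|\big)\le Cu/x.$$

*Proof.* We may assume $x\ge2u$. Use the values from the computation of $Y_{l-1}$. For $v\in V_l$, let $t_v$ be its vector of summands, $y_v$ their sum, and $r_v=A_v(t_v)-y_v$. Split $r_v=r'_v+r''_v$ in the proportion $|y_v|:\|t_v\|$. Both parts are odd functions of $t_v$, and

$$|r'_v|\le u|y_v|,\qquad |r''_v|\le u\|t_v\|.$$

For $j$ in layer $l$ or later, let $J_j=\partial y_o/\partial y_j$. It depends only on the weights along paths from $j$ to $o$. By linearity,

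$$Y_l-Y_{l-1}=\sum_{v\in V_l}J_vr''_v+\sum_{v\in V_l}J_vr'_v.$$

We show that each sum exceeds $(x/2)|Y_{l-1}|$ in absolute value with probability at most $Cu/x$.

*First sum.* Condition on all weights except those entering $V_l$. Then $Y_{l-1}$ is affine in the remaining weights, with coefficients $c_{iv}=J_v\hat z_i$. Group them by $v$. We have

$$|J_vr''_v|\le u\Big(\sum_i c_{iv}^2\rho_{iv}^2\Big)^{1/2}.$$

Lemma A.2 applies to $Z_v=(2/x)J_vr''_v$, with $\eta\le2u\nu/x$.

*Second sum.* If $l=m$, it is at most $u|Y_{l-1}|$ in absolute value, and we are done. Otherwise, condition on all weights except those leaving $V_l$. This fixes $y_v$ and $r'_v$ for $v\in V_l$. Now $Y_{l-1}$ is affine in the remaining weights, with coefficients $c_{vj}=\alpha_v^{s_v}y_vJ_j$. The second sum equals

$$\sum_{(v,j)}\alpha_v^{s_v}r'_vJ_jw_{vj}.$$

Its terms are bounded by $u|c_{vj}|\rho_{vj}$. Apply Lemma A.2 with one edge per group, again with $\eta\le2u\nu/x$. ∎

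**Lemma A.6.** *In a linear network with a fixed pattern, any given rounded pre-activation or adjoint is $\varepsilon$-close to its exact value, except with probability $CuL\log(2L)/\varepsilon$.*

*Proof.* For pre-activations, combine Lemmas A.3 and A.5. The backward pass is the forward pass of a linear network on the reversed graph, with a single input of value $1$. The same lemmas therefore apply to adjoints. ∎

## B. Upper Bound on the Failure Set

### B.1. Theorem 3.1 (Main Proof)

We may assume $u\le\varepsilon/5$. Apply Lemma A.4 with exact summation. It suffices to bound $\mathbb P(w'\in\mathsf{fail}_\varepsilon)$.

Call a neuron *live* if some path reaches it from a nonzero input, and all intermediate neurons on that path have nonzero slope under $s$. A neuron that is not live has pre-activation zero in the linear network, for all weights. Let $\mathcal E$ be the event that, in the linear network $(w,s)$:

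- every live neuron has a nonzero exact pre-activation;
- all rounded pre-activations and adjoints are $(\varepsilon/5)$-close to their exact values.

The first live neuron with pre-activation zero has a predecessor with nonzero value. Given such a predecessor and all other weights, at most one value of the connecting weight makes the sum vanish. That value has probability at most $2u$. Together with Lemma A.6 and a union bound, this gives

$$\mathbb P(\mathcal E^c)\le 2Nu+CNuL\log(2L)/\varepsilon.$$

Assume $\mathcal E$. By Lemma A.4(2), both properties also hold for $(w',s)$. We check the three conditions of Definition 2.4 at $w'$.

*Differentiability.* Each live kinked neuron has a pre-activation of strict sign $s_v$, and this persists near $w'$. Neurons that are not live remain zero. Thus $f$ agrees near $w'$ with the polynomial computed by the linear network. Its partial derivatives are the products $z_i\delta_v$ of that network.

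*Signs.* In $(w',s)$, the rounded and exact pre-activations have equal signs. By induction, the rounded forward pass of the true network coincides with that of $(w',s)$.

*Accuracy.* At a live neuron, AD uses the slope $\alpha_v^{s_v}$. Either this slope is zero or all successors of $v$ are live. Backward induction shows that the true and linear networks have the same rounded adjoints at all live neurons.

Now consider an edge $(i,v)$. If $z_i=0$, the exact and computed entries both vanish. Otherwise $v$ is live, and the relative error is at most $(1+\varepsilon/5)^3-1\le\varepsilon$. ∎

## C. Upper Bounds Independent of the Width

### C.1. Theorem 4.1 (Main Proof)

Fix $o\in V_m$ and $1\le l\le m$. For $\lambda\in[0,1]$, consider the forward pass in which layers before $l$ are rounded, layers after $l$ are exact, and layer $l$ uses

$$F_v^\lambda(t)=(1-\lambda)\sum_i t_i+\lambda A_v(t).$$

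All these routines are odd. Write $P_v(\lambda)$ for the pre-activations of the true network, and $Q_v(\lambda)$ for those of the linear network with an independent uniform pattern. Each $P_v$ is continuous and piecewise affine, and each $Q_v$ is affine.

The paths for $l=1,\dots,m$ join the exact value $y_o$ to the rounded value $\hat y_o$. It therefore suffices to prove

$$\mathbb P\big(\operatorname{sgn}P_o(0)\ne\operatorname{sgn}P_o(1)\big)\le Cu.\tag{1}$$

Condition on the absolute values of all weights. Only finitely many weight vectors and patterns remain. We can divide $[0,1]$ into finitely many closed intervals such that, for every one of these choices, each $P_v$ and $Q_v$ has constant sign on the interior of each interval. Call an interval a *crossing* for a function if the function vanishes at an endpoint but not in the interior.

Fix one interval $I$, and apply Lemma A.4 to the conditional law of $w$. The signs $\chi$ depend on $\lambda$ only through the signs of the $Q_v(\lambda)$. They are therefore the same throughout the interior of $I$. By Lemma A.4(3) and continuity, the true network at $w'$ satisfies $P_o=\chi_oQ_o$ on all of $I$. Since $w'$ has the same conditional law as $w$,

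$$\mathbb P\big(I\text{ is a crossing for }P_o\ \big|\ |w|\big)=\mathbb P\big(I\text{ is a crossing for }Q_o\ \big|\ |w|\big).$$

Summing over $I$ shows that $P_o$ and $Q_o$ have the same expected number of crossings.

If $P_o$ has different signs at $0$ and $1$, it has at least one crossing. On the other hand,

$$Q_o(\lambda)=Y_{l-1}+\lambda(Y_l-Y_{l-1})$$

has at most two. It has none unless it is nonconstant and has a zero in $[0,1]$, which implies $|Y_l-Y_{l-1}|>|Y_{l-1}|/2$. After removing the conditioning, the left side of (1) is at most

$$2\,\mathbb P\big(|Y_l-Y_{l-1}|>|Y_{l-1}|/2\big)\le Cu$$

by Lemma A.5. ∎

### C.2. Theorem 4.2 (Main Proof)

We may assume $u\le\varepsilon/5$. The block $g^l$ is the outer product of the layer's adjoint vector $\delta^l$ and the preceding activation vector $z^{l-1}$, with a $1$ appended if there are biases. It therefore suffices to prove the stated bound for the vectors $z^l$ and $\delta^l$ of each hidden layer.

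**Step 1: Reduction to path sums.** Let $h$ be independent and uniform on $[-1,1]^{V_l}$. For a fixed vector $a\ne0$, Chebyshev's inequality and the small-ball bound give

$$\mathbb P(|\langle h,a\rangle|>2\|a\|)\le\tfrac14,\qquad \mathbb P(|\langle h,a\rangle|\le c\|a\|)\le\tfrac14.$$

If $\hat a$ is not $\varepsilon$-close to $a$, then with probability at least $1/2$, the number $\langle h,\hat a\rangle$ is not $(c\varepsilon/2)$-close to $\langle h,a\rangle$. So it suffices to treat two scalars.

- The scalar $\langle h,z^l\rangle$ is the output obtained by replacing all later layers by one exact neuron with weights $h$.
- The scalar $\langle h,\delta^l\rangle$ is the exactly summed adjoint of a new input of value zero, joined to $V_l$ with weights $h$.

Each is a sum $\Pi(s)$, over paths ending at the output, of products of weights and slopes. In the first case, paths start at the inputs and are multiplied by the input values. In the second, they start at the new input and have multiplier $1$.

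Let $s$ and $\hat s$ be the patterns of the exact and rounded runs, and let $\widehat\Pi$ be the computed scalar. Path sums are unchanged by the sign change of Lemma A.4, because $\chi=1$ at both ends of each path. Apply that lemma to the *rounded* forward pass, and then apply Lemma A.6. This gives

$$\mathbb P\big(\widehat\Pi\text{ is not }\varepsilon\text{-close to }\Pi(\hat s)\big)\le CuL\log(2L)/\varepsilon.\tag{2}$$

**Step 2: Changing the pattern in one layer.** Let $\Pi_j$ use $\hat s$ in layers up to $j$, and $s$ afterwards. These sums interpolate between $\Pi(s)$ and $\Pi(\hat s)$.

Fix a hidden layer $j$. For $v\in V_j$, let $\tau_v$ be the sum over partial paths ending at $v$, using $\hat s$ in earlier layers and omitting the slope at $v$. Let $\alpha_v,\hat\alpha_v\in\{0,1\}$ be its exact and rounded slopes. Put

$$D^2=\sum_{v\in V_j}(\hat\alpha_v-\alpha_v)^2\tau_v^2,\qquad B^2=\sum_{v\in V_j}\alpha_v^2\tau_v^2.$$

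Condition on the weights and coins of layers up to $j$. The later layers form a network with fixed inputs $z^j$ and $1$. By Lemma A.4, we may replace its exact pattern by an independent uniform one without changing the joint law of its path sums. Then

$$\Pi_{j-1}=a+\sum_{v,i}\alpha_v\tau_vJ_iw_{vi},\qquad \Pi_j-\Pi_{j-1}=\sum_{v,i}(\hat\alpha_v-\alpha_v)\tau_vJ_iw_{vi}.$$

Here $v\in V_j$ and $i\in V_{j+1}$, and $a$ and the $J_i$ are independent of the displayed weights. Those weights have a common scale, so the $J_i$ cancel from the ratio in Lemma A.2. For $x\in(0,1]$ we obtain

$$\mathbb P\big(|\Pi_j-\Pi_{j-1}|>x|\Pi_{j-1}|\big)\le C\,\mathbb E\min\Big\{1,\frac{D}{xB}\Big\}+Cu.\tag{3}$$

We set $D/B=0$ if $D=0$, and $D/B=\infty$ if $B=0<D$.

**Step 3: Bounding $D/B$.** Now condition only on layers before $j$, and let $n=|V_j|$. The triples $(\tau_v,\alpha_v,\hat\alpha_v)$ are independent and identically distributed. Each $\tau_v$ is a linear form in flat variables, with a common value of $\nu$ as in Lemma A.1. Let $\varphi$ be the conditional probability that $\alpha_v\ne\hat\alpha_v$, and put $\psi(\varphi)=\sqrt{\varphi\log(e/\varphi)}$. We claim that, conditionally,

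$$\mathbb E\min\{1,D/(xB)\}\le C\psi(\varphi)/x.\tag{4}$$

If $\nu=0$ or $\varphi=0$, then $D=0$ almost surely. If $n\le\varphi^{-1/2}$, then $\mathbb P(D>0)\le n\varphi\le\sqrt\varphi$. Both cases give (4).

Suppose now that $n>\varphi^{-1/2}$. Symmetry gives $\mathbb P(\alpha_v=1)=1/2$, and Lemma A.1 gives $\mathbb P(|\tau_v|\le c\nu)\le1/4$. Hence each neuron contributes at least $c^2\nu^2$ to $B^2$ with probability at least $1/4$. By Chebyshev's inequality, with a smaller $c$,

$$\mathbb P(B<c\nu\sqrt n)\le C/n\le C\sqrt\varphi.$$

Hoeffding's inequality gives $\mathbb P(\tau_v^2>t\nu^2)\le2e^{-t/2}$. Therefore

$$\mathbb ED^2\le n\nu^2\int_0^\infty\min\{\varphi,2e^{-t/2}\}\,dt\le Cn\nu^2\psi(\varphi)^2.$$

These two estimates prove (4).

**Step 4: Summing over layers.** Theorem 4.1 gives $\mathbb E\varphi\le CLu$. The function $\psi$ is increasing and concave on $[0,1]$, so $\mathbb E\psi(\varphi)\le C\sqrt{Lu\Lambda}$. The right side of (3) is thus at most $C\sqrt{Lu\Lambda}/x$.

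By Lemma A.3, $\Pi(\hat s)$ is $\varepsilon$-close to $\Pi(s)$ except with probability $CL^{3/2}\log(2L)\sqrt{u\Lambda}/\varepsilon$. Combining this with (2) and rescaling $\varepsilon$ by a constant completes the proof. ∎

## D. Residual Networks

### D.1. Theorem 4.4 (Main Lemma)

**Lemma D.1.** *For residual networks, Lemma A.5 holds with the bound $Cu\Lambda L\log(2L)/x$.*

*Proof.* Keep the notation of Lemma A.5, and write $Y=Y_{l-1}$. For a trainable edge $e=(i,j)$ entering layer $l$ or later, let $c_e=z_iJ_j$. For a neuron $v$ in these layers, let $I_v$ and $O_v$ be the sums of $c_ew_e$ over its incoming and outgoing trainable edges. Put $T_v=J_vy_v$.

We have $T_o=Y$. For $v\ne o$, the chain rule gives $T_v=O_v$ if $v$ has no outgoing fixed edge. If it has a fixed edge to $v^+$, then

$$T_v=O_v+T_{v^+}-I_{v^+}.$$

Iterate this identity along the streams, which are disjoint. Writing $\|\cdot\|_k$ for the Euclidean norm over $V_k$, we get

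$$\|T\|_l\le|Y|+\sum_{k\ge l}\big(\|I\|_k+\|O\|_k\big).\tag{5}$$

Let $E$ range over the at most $2L$ families consisting of all trainable edges that enter, or all that leave, one layer $k\ge l$. A path uses at most one edge of each family. Given the other weights, $Y$ is therefore affine in the weights of $E$, with coefficients $c_e$. Put

$$\nu_E^2=\sum_{e\in E}c_e^2\rho_e^2,\qquad S=\sum_E\nu_E.$$

Each corresponding $I_v$ or $O_v$ is a sum $X$ of independent symmetric bounded terms. If $\nu_v^2$ is its contribution to $\nu_E^2$, then $\mathbb E\exp(X^2/(4\nu_v^2))\le\sqrt2$. By convexity, the same inequality holds for the norm over the layer, with $\nu_E$ in place of $\nu_v$. So, except with probability $CLu$, every norm in the sum in (5) is at most $C\sqrt\Lambda\,\nu_E$.

The fixed incoming edge of $v$, if present, contributes $T_v-I_v$ to $T_v$. Definition 2.2 gives

$$|J_vr_v|\le u\Big(2|T_v|+|I_v|+\Big(\sum_i c_{iv}^2\rho_{iv}^2\Big)^{1/2}\Big).$$

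Outside the exceptional event, it follows that $\|Jr\|_l\le Cu(|Y|+\sqrt\Lambda\,S)$.

Next, fix $v\in V_l$. Put $\chi=-1$ on $v$ and on the later nodes of its stream, and $\chi=1$ elsewhere. Multiply each weight $w_{ij}$ entering a layer after $l$ by $\chi_i\chi_j$. This preserves the fixed edges, the law of the weights and all errors in layer $l$. Unless $\chi_o=-1$, it negates $J_v$ and preserves every other $J_{v'}$ with $v'\in V_l$. The exception occurs for at most one $v$.

Given their magnitudes, all but one of the terms $J_vr_v$ therefore have independent uniform signs. By Hoeffding's inequality, except with total probability $CLu$,

$$|Y_l-Y_{l-1}|\le C\sqrt\Lambda\,\|Jr\|_l\le Cu\Lambda(|Y|+S).$$

We may assume $x\ge2Cu\Lambda$. By Lemma A.1, each ratio $u\Lambda\nu_E/|Y|$ exceeds $t\in(0,1]$ with probability at most $Cu\Lambda/t$. Applying Lemma A.3 to their sum proves the claim. ∎

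### D.2. Theorem 4.4 (Main Proof)

Lemma A.4 preserves fixed edges, because $\chi=1$ on streams. Reversing the graph preserves the definition of a stream. Lemma D.1 therefore replaces Lemma A.5 in both passes.

In Appendix B, a neuron whose only nonzero predecessor is attached by a fixed edge cannot have pre-activation zero. So the bound $2Nu$ for ties still holds. The rest of Appendices B and C.1 is unchanged. ∎

## E. Lower Bounds

Let $\operatorname{fl}$ denote rounding to the nearest $p$-bit number, with ties to even. The set $\mathbb M_p$ has $2^p$ elements, each of the form $m2^{1-p}$ with $m$ an integer. Call such an element *odd* if $m$ is odd. If $w$ is odd, then $3w/2$ is an odd multiple of $2^{-p}$, whereas $\operatorname{fl}(3w/2)$ is a multiple of $2^{1-p}$.

### E.1. Theorems 3.2 and 4.3 (Main Proofs)

Take

$$f=\sum_{v=1}^n a_v\operatorname{ReLU}(3w_v/2+b_v),\qquad \hat y_v=\operatorname{fl}\big(\operatorname{fl}(3w_v/2)+b_v\big),$$

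and round all other sums once. These routines are $u$-summations with $u=2^{1-p}$.

With probability $1/8$, the weight $w_v$ is odd and $|w_v|<5/4$. In that case $\operatorname{fl}(3w_v/2)\in\mathbb M_p$, and $b_v$ equals its negative with probability $2^{-p}$. Then $\hat y_v=0$ and $y_v=\pm2^{-p}$. These events are independent across $v$, so

$$\mathbb P(\mathsf{fail}_{1/2})\ge1-(1-2^{-p}/8)^n\ge c\min\{1,nu\}.$$

This proves Theorem 3.2.

On each such event, both signs of $y_v$ are equally likely. Each neuron therefore receives the wrong slope with probability at least $2^{-p}/16$, independently of the others. With probability tending to one, at least $n2^{-p}/32$ slopes are wrong. Each changes the entry for $b_v$ by $|a_v|\ge1$. Since $\|g^1\|^2\le4n(1+9/4)=13n$, the relative error is at least $\sqrt{2^{-p}/416}>2^{-p/2}/21$. This proves Theorem 4.3. ∎

### E.2. Theorem 3.3 (Main Proof)

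Let $\sigma(y)=64\operatorname{dist}(y,\mathbb Z/32)$ for $|y|\le5$, and let $\sigma(y)=0$ otherwise. Its values lie in $[0,1]$. On $[-5,5]$, its pieces have length $1/64$ and slopes $\pm64$. For $p\ge8$, it maps $p$-bit numbers to $p$-bit numbers, so it is evaluated exactly.

The chain computes

$$y_l=w_lz_{l-1}+b_l,\qquad \hat y_l=\operatorname{fl}\big(\operatorname{fl}(w_l\hat z_{l-1})+b_l\big),$$

starting from $z_0=\hat z_0=3/2$. All pre-activations lie in $[-5,5]$. Put $\Delta_l=|\hat y_l-y_l|$.

For half of all parameters, $w_1$ is odd. Then $y_1$ is an odd multiple of $2^{-p}$ and $\hat y_1$ is an even multiple, so $\Delta_1\ge2^{-p}$. Each later layer adds a rounding error of at most $6\cdot2^{-p}$. If $y_l$ and $\hat y_l$ shared a piece for every $l\le p$, induction would give

$$\Delta_{l+1}\ge64\Delta_l-6\cdot2^{-p}\ge58\Delta_l\qquad(l<p).$$

Hence $\Delta_p\ge58^{p-1}2^{-p}>1/64$, which exceeds the length of a piece. This is a contradiction. ∎
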